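# A Round-Optimal Distributed Approximation for the Generalized and Separable Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Katzir and Raz turn any $\alpha$-approximation algorithm for a single bin into a $(1+\alpha)$-approximation for the Generalized Assignment Problem (GAP), by visiting the bins one after another. We show that the bins can work simultaneously and reach a better ratio. Suppose that each item is relevant to at most $\Delta$ bins, where $\Delta$ is known, and fix $\epsilon>0$. Then $O(\log\Delta/\log\log\Delta)$ rounds of $O(\log\Delta)$-bit messages between items and bins produce an assignment whose expected profit is at least a $1-e^{-1/\alpha}-\epsilon$ fraction of the optimum. The bins may have arbitrary constraints that are closed under taking subsets. For such constraints we prove that subexponentially many calls to the single-bin algorithm cannot give a better ratio, and the dependence on $\Delta$ matches a known lower bound.

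The same algorithm applies to combinatorial auctions with $N$ items and polynomially many XOS bidders. With polynomial communication, it obtains a $1-1/e-\epsilon$ fraction of the optimal welfare in $O(\log N/\log\log N)$ rounds. This is the best possible ratio, in the number of rounds that is necessary for any constant ratio.

**Keywords:** Generalized Assignment Problem, distributed algorithms, combinatorial auctions, approximation algorithms.

## 1 Introduction

We consider the Separable Assignment Problem (SAP):

**Instance:** There are $N$ items and $M$ bins $C_1,\dots,C_M$. Item $i$ has profit $p(i,j)\ge0$ in bin $C_j$. Each bin has a family of feasible item sets, which is closed under taking subsets.

**Objective:** Choose disjoint feasible sets, one for each bin, of maximum total profit.

GAP is the case in which a set is feasible for $C_j$ when its sizes $s(i,j)$ sum to at most a capacity $c(j)$. A *single-bin algorithm* $A$ receives a bin and arbitrary nonnegative item weights. It is an $\alpha$-approximation, where $\alpha\ge1$, if it always returns a feasible set with at least $1/\alpha$ of the maximum weight. In the *configuration LP*, each bin chooses a distribution over its feasible sets, and each item is used with total probability at most 1. Its value, denoted $\mathrm{LP}$, is at least the optimal profit.

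Cohen, Katzir and Raz [7] call $A$ once per bin and obtain a $1/(1+\alpha)$ fraction of the optimum. Fleischer et al. [14] obtain $(1-1/e)/\alpha$ by rounding the configuration LP. Calinescu et al. [6] obtain $1-e^{-1/\alpha}-\epsilon$, and a faster algorithm appears in [16]. For GAP, Feige and Vondrák [12] exceed $1-1/e$ by a small constant. All these algorithms are sequential. In [7], for instance, the weights given to a bin depend on the answers of all earlier bins. We ask how much of this dependence is necessary. Two standard models make the question precise.

In the *network model*, items and bins are processors. Item $i$ is adjacent to $C_j$ if $p(i,j)>0$ and $\{i\}$ is feasible for $C_j$. Both ends of the edge know $p(i,j)$, and each bin can run $A$ on its own constraint. In each round, every processor sends a message to each neighbor.

Distributed algorithms for GAP or its special cases appear in [19, 21]. General distributed solvers for positive LPs [4, 17] take polylogarithmically many rounds, but they need an explicit program, and the configuration LP has exponentially many variables. Any constant ratio requires $\Omega(\log\Delta/\log\log\Delta)$ rounds on graphs of degree $\Delta$, already for matching [17]. That bound has been attained for matching [2], which is the case where each bin holds one item.

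In the *blackboard model*, the bins simultaneously write public messages of polynomial length in each round, and a referee then announces the assignment. Here SAP is a special case of a combinatorial auction with *XOS* bidders. Such a bidder values a set $S$ at $\max_a\sum_{i\in S}a_i$, where $a$ ranges over a private family of nonnegative vectors called clauses.

With polynomially many rounds, a $1-1/e$ fraction of the welfare is achievable [11], and no larger constant is [10]. Dobzinski, Nisan and Oren [9] asked how much interaction is needed. They gave an $r$-round protocol with ratio $\tilde O(rN^{1/(r+1)})$, which is polylogarithmic after $O(\log N)$ rounds. Assadi [1] proved that any constant ratio needs $\Omega(\log N/\log\log N)$ rounds. We know of no earlier protocol for XOS bidders that has a constant ratio and a polylogarithmic number of rounds.

We show that in both models the best ratio of a general translation can be had in the minimum number of rounds.

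**Theorem 1.1.** *Let $A$ be an $\alpha$-approximation single-bin algorithm and let $0<\epsilon<1$. Suppose that every item is adjacent to at most $\Delta$ bins, and that the bound $\Delta\ge16$ is known to all processors. In*

$$O\!\left(\frac{\log\Delta}{\epsilon\log\log\Delta}\right)+\epsilon^{-O(1)}$$

*rounds of the network model one can compute:*

*(a) a random assignment with expected profit at least $(1-e^{-1/\alpha}-\epsilon)\,\mathrm{LP}$;*

*(b) deterministically, a solution of the configuration LP with value at least $(1/\alpha-\epsilon)\,\mathrm{LP}$.*

*Messages have $O(\epsilon^{-1}\log(2/\epsilon)\log(\Delta/\epsilon))$ bits. The local work, including the number of calls to $A$, is polynomial in the input size, $\Delta$ and $1/\epsilon$.*

The number of rounds does not depend on $N$, on the profits, or on how many items fit in a bin. With an FPTAS for knapsack [18], part (a) gives a $1-1/e-\epsilon$ fraction for GAP.

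**Theorem 1.2.** *Consider $M\ge16$ XOS bidders whose clauses have integer entries at most $U$, with unrestricted local computation. For $0<\epsilon<1$ there is a deterministic blackboard protocol that finds an allocation with at least a $1-1/e-\epsilon$ fraction of the optimal welfare. It uses $O(\epsilon^{-1}\log M/\log\log M)+\epsilon^{-O(1)}$ rounds and $\mathrm{poly}(M,N,\log U,1/\epsilon)$ bits. Within the same bounds, the configuration LP can be solved to a factor $1-\epsilon$.*

Consequently, when $M$ and $\log U$ are polynomial in $N$, every constant fraction of the welfare strictly between $0$ and $1-1/e$ has round complexity $\Theta(\log N/\log\log N)$.

Section 2 presents the algorithm, analyzes its profit, and shows that $1-e^{-1/\alpha}$ is tight for every $\alpha$. Section 3 implements it in the two models and counts the rounds. Section 4 gives two extensions.

## 2 The new algorithm

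If all bins run $A$ at once, they may all ask for the same few items. In matching algorithms, this is resolved by adjusting a rate on each edge. A bin that holds many items has exponentially many choices, and the loss of some items can change which of the other items it wants.

We therefore let the items distribute tokens, and let each bin pack whatever its tokens allow. A bin that spends all the tokens it got from an item has its priority for that item multiplied by a large factor. We prove that this happens only a few times for each pair, so the tokens seldom keep a bin from its optimal set.

Several ingredients are borrowed. The split of profits into levels is used in [8]. Replacing a stored solution when a sufficiently better one appears is the rule of [13], and we analyze it by charging in the manner of local ratio. Steps of size $(\log\Delta)^{\Theta(1)}$ are the source of the $\log\log\Delta$ savings in [2, 3]. The outer loop is the Frank–Wolfe method [15]. Our contribution is the token scheme and its analysis for arbitrary bin constraints.

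To treat SAP and XOS bidders together, we describe a *packing* of $C_j$ by a vector $a\in\mathbb R_{\ge0}^N$. Item $i$ is packed if $a_i>0$, and it then earns $a_i$. Setting entries of a packing to zero gives another packing. In SAP, a packing is $p(\cdot,j)$ restricted to a feasible set. For an XOS bidder, it is a clause restricted to any set. The configuration LP is

$$\max\sum_{j,a}x_{j,a}\sum_i a_i\qquad\text{s.t.}\qquad\sum_a x_{j,a}\le1\ \ \forall j,\qquad\sum_{j}\sum_{a:\,a_i>0}x_{j,a}\le1\ \ \forall i,\qquad x\ge0.$$

Fix an integer $k\ge2$, and put $\eta=1/k$ and $\lambda=1+\eta$. Let $m=O(k\log k)$ be the least integer with $\lambda^{-m}\le\eta$. A *layer* is a pair $u=(i,h)$ of an item and an integer, and its weight is $w_u=\lambda^h-\lambda^{h-1}$. For a packing $a$, define

$$\Lambda(a)=\bigl\{(i,h):\ a_i>0,\ \ \lfloor\log_\lambda a_i\rfloor-m<h\le\lfloor\log_\lambda a_i\rfloor\bigr\}.$$

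The layers of item $i$ in $\Lambda(a)$ have total weight $\lambda^{\lfloor\log_\lambda a_i\rfloor}(1-\lambda^{-m})$, which lies between $(1-2\eta)a_i$ and $a_i$.

Let $\mathcal F_j$ consist of all subsets $F$ of the sets $\Lambda(a)$, where $a$ is a packing of $C_j$. We always store $F$ together with such a packing, called its *witness*. A *cover* gives each bin $C_j$ a distribution over $\mathcal F_j$. The *load* $L_u$ of a layer is the sum, over the bins, of the probability that the bin's set contains $u$. For a vector $g$ indexed by layers, we write $g(F)=\sum_{u\in F}g_u$.

**Lemma 2.1.** *A cover with loads $L$ yields a solution of the configuration LP of value at least $\sum_u w_u\min(1,L_u)$. In particular, this sum is at most $\mathrm{LP}$. If each bin's distribution is a single set, the solution is an assignment.*

*Proof:* Replace each set by its witness. Each item lists the packings that contain it in decreasing order of its profit, stays in the first unit of probability mass, and leaves the rest. An item may thus stay in only a fraction of the mass of some packing. These fractions can be realized simultaneously: draw a uniform threshold in $[0,1]$ for the packing, and keep the items whose fraction is at least the threshold. No fractions arise if each bin has a single set.

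Let $\mu_i(t)$ be the original mass of packings with $a_i\ge t$. Item $i$ earns

$$\int_0^\infty\min(1,\mu_i(t))\,dt\ \ge\ \sum_h(\lambda^h-\lambda^{h-1})\min(1,\mu_i(\lambda^h)).$$

The lemma follows because $\mu_i(\lambda^h)\ge L_{(i,h)}$. ■

For the analysis, fix an optimal solution $x^*$ of the configuration LP. Let $z_{ju}$ be the total mass $x^*_{j,a}$ of the packings with $u\in\Lambda(a)$, and let $z_u=\sum_jz_{ju}$. Then

$$z_u\le1,\qquad(1-2\eta)\,\mathrm{LP}\le\sum_uw_uz_u\le\mathrm{LP}.\tag{1}$$

For each layer $u$, let $\Gamma(u)$ be a set of at most $\Delta$ bins that includes every $C_j$ for which $u$ occurs in $\mathcal F_j$. The algorithm accesses a bin through an *oracle*. Given weights $g\ge0$ and a set $X$ of layers, the oracle returns $F\in\mathcal F_j$ with $F\subseteq X$ and

$$\alpha\cdot g(F)\ge g(F'\cap X)\qquad\text{for all }F'\in\mathcal F_j.$$

In SAP this takes one call to $A$: the weight of item $i$ is the total $g$-weight of those layers of the pair $(i,j)$ that lie in $X$.

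The algorithm also uses a concave function $\varphi$ on $[0,\infty)$ such that $\varphi(0)=0$, $0\le\varphi'\le1$, and $\varphi'$ is $k$-Lipschitz. We write $\Phi(L)=\sum_uw_u\varphi(L_u)$. The remaining parameters are

$$B=k(k+1),\qquad W=B+2,\qquad K=\lceil\sqrt{\ln\Delta}\,\rceil,$$

the least positive integer $P$ with $P\ge k^2W^2(1+\ln P)$, and

$$\nu=\frac{\ln\Delta+KPW}{\ln K},\qquad T=\Bigl\lceil\frac{k\nu}{P}\Bigr\rceil.$$

**Algorithm 1.** *Every layer $u$ keeps a priority $\pi_{ju}$ for each bin $C_j\in\Gamma(u)$. Priorities start at 1 and are never reset. Set $L^0=0$ and run Phase($t$) for $t=1,\dots,P$. Return the cover in which each bin is uniform over its $P\Delta$ recorded sets.*

*Procedure Phase($t$)*

1. *Set $g_u=w_u\varphi'(L_u^{t-1})$ and $d_u=0$ for every layer. Give every bin $\Delta$ slots, each holding the empty set.*

2. *Perform $T$ iterations of the following steps.*

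   (a) *A layer $u$ is open if $d_u<B\Delta$, and closed otherwise. An open layer gives $\lceil\Delta\pi_{ju}/Z_u\rceil$ tokens to each $C_j\in\Gamma(u)$, where $Z_u=\sum_{C_j\in\Gamma(u)}\pi_{ju}$. Tokens are valid for this iteration only.*

   (b) *Each bin, independently of the others, repeats the following. Let $X$ be the set of layers for which it has an unspent token. Let $F$ be the oracle's answer for $g$ and $X$, and let $F_0$ be the set in a slot of least $g$-weight. If $g(F)>(1+\eta)g(F_0)$, replace $F_0$ by $F$ and spend one token of every layer in $F$. Otherwise stop.*

   (c) *Each layer $u$ adds to $d_u$ the number of its tokens that were spent. If $u$ was open and $C_j$ spent all its tokens of $u$, we say that $C_j$ exhausted $u$, and we multiply $\pi_{ju}$ by $K$.*

3. *Each bin records the sets in its slots. Let $\ell_u^t$ be the number of slots, over all bins, that contain $u$, divided by $\Delta$. Set $L^t=(\ell^1+\dots+\ell^t)/t$.* ■

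As an example, suppose that $\Delta$ bins are in $\Gamma(u)$, but only one of them uses $u$, and it keeps exhausting $u$. It receives one token at first, and at least $\Delta/2$ tokens once its priority reaches $\Delta$. This takes $\lceil\log_K\Delta\rceil$ iterations. The first claim shows that competition from other bins can add only a limited number of exhaustions.

Step 2(b) terminates, since every replacement spends a token. Both $\ell^t$ and $L^t$ are load vectors of covers, and $L^P$ is the load vector of the output.

**Claim 2.1.** *We have $\ell_u^t\le W$ for all $u$ and $t$. During the whole algorithm, a given bin exhausts a given layer at most $\nu$ times.*

*Proof:* In one iteration a layer gives out at most $\Delta+|\Gamma(u)|\le2\Delta$ tokens, and it gives none once $d_u\ge B\Delta$. Hence $d_u\le W\Delta$ throughout a phase. Every slot that contains $u$ was paid for with a token of $u$, so $\ell_u^t\le W$.

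Suppose that $\sigma$ tokens of $u$ are spent in some iteration. A bin that exhausts $u$ spends at least $\Delta\pi_{ju}/Z_u$ tokens. The priorities of all such bins therefore sum to at most $\sigma Z_u/\Delta$. So $Z_u$ grows by a factor of at most $1+K\sigma/\Delta\le e^{K\sigma/\Delta}$.

At most $PW\Delta$ tokens of $u$ are spent in all, and initially $Z_u\le\Delta$. Thus $\pi_{ju}\le Z_u\le\Delta e^{KPW}=K^\nu$ at all times. Each exhaustion multiplies $\pi_{ju}$ by $K$, which proves the claim. ■

Let $\nu^t_{ju}$ be the number of times that $C_j$ exhausts $u$ in phase $t$. Put

$$E_t=\frac1T\sum_{j,u}w_uz_{ju}\nu^t_{ju},\qquad\beta=\frac1{\alpha(1+2\eta)}.$$

Claim 2.1, (1) and the choice of $T$ give

$$\sum_{t=1}^PE_t\le\frac\nu T\,\mathrm{LP}\le\eta P\cdot\mathrm{LP}.\tag{2}$$

**Claim 2.2.** *The weights $g$ of phase $t$ satisfy $\sum_ug_u\ell^t_u\ge\beta\sum_ug_uz_u-E_t$.*

*Proof:* Let $Y_j$ be the average $g$-weight of the slots of $C_j$ at the end of the phase. Let $Y=\sum_jY_j=\sum_ug_u\ell_u^t$.

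We first bound the weight of the closed layers. A replacement of $F_0$ by $F$ increases the total weight of the slots by

$$g(F)-g(F_0)\ge\frac{g(F)}{k+1}.$$

These increases sum to $\Delta Y$. The sum of $g(F)$ over all replacements equals $\sum_ug_ud_u$, taken at the end of the phase. Hence $\sum_ug_ud_u\le(k+1)\Delta Y$. Let $Q$ be the set of layers that end the phase with $d_u\ge B\Delta$. It contains every layer that was closed in some iteration, and

$$g(Q)\le\frac{(k+1)Y}{B}=\eta Y.\tag{3}$$

Now fix an iteration, and let $X_j$ be the set $X$ at the moment $C_j$ stops. The weight of a slot never decreases, so the lightest slot of $C_j$ at that moment weighs at most $Y_j$. By the stopping rule and the guarantee of the oracle, every $F'\in\mathcal F_j$ satisfies $g(F'\cap X_j)\le\alpha(1+\eta)Y_j$. Averaging over the sets $F'=\Lambda(a)$ with masses $x^*_{j,a}$ gives

$$\sum_{u\in X_j}g_uz_{ju}\le\alpha(1+\eta)Y_j.\tag{4}$$

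If $z_{ju}>0$, then $C_j\in\Gamma(u)$, and $C_j$ receives at least one token whenever $u$ is open. So if $u\notin X_j$, then either $u\in Q$ or $C_j$ exhausted $u$ in this iteration. Sum (4) over the bins, and use (3), $z_u\le1$ and $g_u\le w_u$. This gives

$$\sum_ug_uz_u\le\alpha(1+\eta)Y+\eta Y+\sum_{(j,u):\ C_j\text{ exhausted }u}w_uz_{ju}.$$

The average of the last term over the $T$ iterations is $E_t$. Since $\alpha(1+\eta)+\eta\le1/\beta$ and $\beta\le1$, the claim follows. ■

A single phase therefore collects nearly a $1/\alpha$ fraction of the optimal $g$-weight, up to the error $E_t$, while loading each layer by at most $W$. The bound $W$ depends only on $k$. For this reason the number of phases needed to remove the overload also depends only on $k$.

**Claim 2.3.** *The output satisfies $\Phi(L^P)\ge\Phi(\beta z)-2\eta\,\mathrm{LP}$.*

*Proof:* Fix $t$, and write $L=L^{t-1}$ and $\ell=\ell^t$. Then $L^t=L+(\ell-L)/t$, and $g$ is the gradient of $\Phi$ at $L$. Since $\varphi'$ is $k$-Lipschitz,

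$$\Phi(L^t)\ge\Phi(L)+\frac1t\sum_ug_u(\ell_u-L_u)-\frac k{2t^2}\sum_uw_u(\ell_u-L_u)^2.\tag{5}$$

Both $\ell_u$ and $L_u$ lie in $[0,W]$, so

$$(\ell_u-L_u)^2\le\ell_u^2+L_u^2\le W^2\bigl(\min(1,\ell_u)+\min(1,L_u)\bigr).$$

By Lemma 2.1, the last sum in (5) is at most $2W^2\,\mathrm{LP}$. By Claim 2.2 and the concavity of $\Phi$,

$$\sum_ug_u(\ell_u-L_u)\ge\sum_ug_u(\beta z_u-L_u)-E_t\ge\Phi(\beta z)-\Phi(L)-E_t.$$

Substituting into (5) and multiplying by $t$ yields

$$t\,\Phi(L^t)\ge(t-1)\,\Phi(L^{t-1})+\Phi(\beta z)-E_t-\frac{kW^2}{t}\,\mathrm{LP}.$$

Sum over $t$, divide by $P$, and apply (2):

$$\Phi(L^P)\ge\Phi(\beta z)-\eta\,\mathrm{LP}-\frac{kW^2(1+\ln P)}{P}\,\mathrm{LP}.$$

By the choice of $P$, the last term is at most $\eta\,\mathrm{LP}$. ■

**Theorem 2.1.** *With suitable choices of $\varphi$, the output of Algorithm 1 yields (a) a random assignment with expected profit at least $(1-e^{-1/\alpha}-6\eta)\,\mathrm{LP}$, and (b) a solution of the configuration LP with value at least $(1/\alpha-7\eta)\,\mathrm{LP}$.*

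*Proof:* For (a), take $\varphi(x)=1-e^{-x}$. Each bin independently draws one of its recorded sets, uniformly at random. Layer $u$ is in none of the drawn sets with probability at most $e^{-L^P_u}$. By Lemma 2.1, giving each item to the most profitable drawn witness that contains it earns at least $\Phi(L^P)$ in expectation. Since $z_u\le1$, concavity and (1) give

$$\Phi(\beta z)\ge(1-e^{-\beta})\sum_uw_uz_u\ge(1-e^{-\beta})(1-2\eta)\,\mathrm{LP}.$$

Also $1-e^{-\beta}\ge1-e^{-1/\alpha}-2\eta$, because $1/\alpha-\beta\le2\eta$. Claim 2.3 completes part (a).

For (b), define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{1,\max\{0,k(1-x)\}\}$. Then $\varphi(x)\le\min(1,x)$ for all $x$, and $\varphi(x)\ge(1-\eta)x$ for $x\le1$. By Lemma 2.1, Claim 2.3 and (1), we obtain a solution of value at least

$$\Phi(L^P)\ge(1-\eta)\beta(1-2\eta)\,\mathrm{LP}-2\eta\,\mathrm{LP}\ge(1/\alpha-7\eta)\,\mathrm{LP}.\qquad\blacksquare$$

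The ratio in (a) is tight for every $\alpha$, even for sequential algorithms. The proof hides an optimal solution among decoys, as do the lower bounds of [10, 20].

**Claim 2.4.** *For every $\alpha\ge1$ and $0<\epsilon<1$ there are $M$ and $c>0$ such that the following holds for infinitely many $N$. Consider a randomized SAP algorithm that learns about the constraints only through at most $e^{cN}$ calls to $A$. There are an instance with $M$ bins, $N$ items and unit profits, and an $\alpha$-approximation $A$, on which its expected profit is less than $1-e^{-1/\alpha}+\epsilon$ times the optimum.*

*Proof:* Choose $M\ge2$ so that $q=\lfloor\alpha M\rfloor$ satisfies $(1-1/q)^M\ge e^{-1/\alpha}-\epsilon/4$. Let $N$ be a large multiple of $q^M$, and label the items evenly with the vectors in $\{1,\dots,q\}^M$. The $q$ *blocks* of $C_j$ are the classes of items with equal $j$th coordinate.

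Put $\gamma=\epsilon/(4M)$, $r=\lceil\gamma N\rceil$ and $c=\gamma^2/4$. Call a set *plain* for $C_j$ if all but at most $r$ of its items lie in one block of $C_j$. Any choice of one plain set per bin contains at most

$$\bigl(1-(1-1/q)^M\bigr)N+Mr\le(1-e^{-1/\alpha}+\epsilon/2)N+M\tag{6}$$

items. Give each item an independent, uniformly random owner among the bins, and let $O_j$ be the set owned by $C_j$. The feasible sets of $C_j$ are its plain sets and the subsets of $O_j$. The optimum is $N$.

Algorithm $A$ returns a heaviest plain set, with fixed tie-breaking, whenever that set is $\alpha$-approximate. Otherwise it returns $O_j$, which is then optimal.

Fix a bin $C_j$ and a weight vector $y$. Let $H$ consist of $r$ heaviest items, let $\tau$ be the least weight in $H$, and let $\rho$ be the total weight outside $H$. Some plain set weighs at least $y(H)+\rho/q$. Put $y'_i=\min(y_i,\tau)$. By Hoeffding's inequality, with probability at least $1-e^{-r^2/(2N)}$,

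$$y'(O_j)\le\frac{r\tau+\rho}{M}+\frac{r\tau}{2}.$$

In that case

$$y(O_j)\le y(H)-r\tau+y'(O_j)\le y(H)+\frac\rho M\le\alpha\Bigl(y(H)+\frac\rho q\Bigr),$$

so $A$ returns the plain set.

Now fix the coins of the SAP algorithm, and consider the run in which every answer is the heaviest plain set. This run does not depend on the owners. By a union bound over its calls, it is the actual run except with probability $e^{cN-\gamma^2N/2}=o(1)$. A non-plain set in its output has more than $r$ items, so it is feasible with probability at most $M^{-r}$. Hence, with probability $1-o(1)$, the actual output consists of plain sets, and (6) bounds its profit. Averaging over the coins and the owners proves the claim. ■

## 3 Implementation Notes

We first count the iterations. We have $W=O(k^2)$ and $P=O(k^6\log k)$. Since $\Delta\ge16$, we also have $2\le K\le2\sqrt{\ln\Delta}$ and $\ln K\ge\frac12\ln\ln\Delta$. Thus $KPW\le\ln\Delta+(PW)^2$, and the total number of iterations is

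$$PT\le k\nu+P\le\frac{4k\ln\Delta}{\ln\ln\Delta}+2k(PW)^2+P=O\!\left(\frac{k\log\Delta}{\log\log\Delta}\right)+k^{O(1)}.\tag{7}$$

The leading term is not multiplied by the number of phases, because priorities are kept from one phase to the next.

Exact values of $\varphi'$ are not needed. Suppose that all bins round $g_u$ in the same way, to a rational number between $(1-\eta)w_u\varphi'(L_u^{t-1})$ and $w_u\varphi'(L_u^{t-1})$. Claims 2.1 and 2.2 are unaffected, and the proof of Claim 2.3 goes through with $(1-\eta)\beta$ in place of $\beta$. This adds at most $\eta$ to each loss in Theorem 2.1. We therefore take $k=\lceil8/\epsilon\rceil$.

*Proof of Theorem 1.1:* Each item simulates its own layers. The edge between item $i$ and bin $C_j$ carries the $m$ layers determined by $p(i,j)$, which both ends can compute. The set $\Gamma(u)$ consists of the bins whose edge carries $u$.

An iteration takes two rounds. The items send the numbers of tokens, and the bins reply with the numbers spent. A phase takes two more rounds. The bins report how many of their slots contain each layer, and the items return the cumulative totals, from which the bins compute the next weights. Every message consists of $m$ integers, each at most $PW\Delta$.

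For (a), each bin notifies the items of its drawn witness, and each item accepts its most profitable offer. For (b), each bin tells each adjacent item how many recorded witnesses contain it. The item replies with the fraction of that mass in which it stays, as in Lemma 2.1. Both steps take two rounds, so (7) gives the stated number of rounds.

A bin with $n$ adjacent items receives at most $nm\Delta$ tokens in an iteration, and so calls $A$ at most $nm\Delta+1$ times in it. Priorities have $O(\nu\log K)$ bits, and the remaining arithmetic is polynomial as well. Theorem 2.1 gives the guarantees on the profit. ■

*Proof of Theorem 1.2:* Take $\Delta=M$, and let every $\Gamma(u)$ consist of all the bidders. Each bidder answers its own oracle calls exactly, so $\alpha=1$. Only $O(N(k\log(2U)+m))$ layers can occur.

An iteration takes one round, in which every bidder writes the numbers of tokens it spent and the current contents of its slots, with their witnesses. From this information everyone can compute the priorities, the next tokens and the weights. Each message has polynomial length, and (7) bounds the number of rounds.

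At the end, the referee knows all the recorded witnesses. In place of the random draw in Theorem 2.1(a), it fixes one recorded set per bidder by the method of conditional expectations. A bidder's value for its allocated set is at least the profit of its packing, so the welfare is at least $(1-1/e-\epsilon)\,\mathrm{LP}$. The fractional solution comes from Theorem 2.1(b). ■

Both round bounds are optimal for fixed $\epsilon$.

In the network model, Kuhn, Moscibroda and Wattenhofer [17] prove that a constant approximation to maximum matching requires $\Omega(\log\Delta/\log\log\Delta)$ rounds on some graphs of maximum degree $\Delta$. Their bound allows randomization and unbounded messages. It carries over to GAP with unit sizes, capacities and profits. Given a graph, simulate the GAP algorithm on its bipartite double cover and project the resulting matching back. The projected edges form a graph of maximum degree two. Keeping each edge with probability $1/2$, and then discarding the kept edges that touch another kept edge, leaves a matching with a constant fraction of them in expectation.

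In the blackboard model, Assadi [1] proves that a constant approximation with polynomial communication requires $\Omega(\log N/\log\log N)$ rounds, also for randomized protocols. His instances have $0/1$ clauses and at most as many bidders as items. They are therefore SAP instances with unit profits, and Theorem 1.2 applies to them.

## 4 Conclusions and Extensions

The translation from one bin to many does not have to visit the bins in sequence. For fixed $\epsilon$, a $1-e^{-1/\alpha}-\epsilon$ fraction of the optimum is reached in $O(\log\Delta/\log\log\Delta)$ rounds. For general bin constraints accessed through $A$, neither the fraction nor the dependence on $\Delta$ can be improved. The tightness of the fraction does not extend to GAP itself, where the knapsack structure permits more [12].

When items are small, Theorem 1.1(b) gives a distributed approximation scheme for GAP. Suppose that $s(i,j)\le\delta c(j)$ on every edge, where $\delta=\epsilon^3/108$. Using an FPTAS for knapsack, compute a fractional solution of value at least $(1-\epsilon/3)\,\mathrm{LP}$, with marginals $x_{ij}$. Each item independently chooses $C_j$ with probability $(1-\epsilon/3)x_{ij}$, and a bin that overflows rejects all its items.

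Given that item $i$ chooses $C_j$, the total size of the other items in $C_j$ has mean at most $(1-\epsilon/3)c(j)$ and variance at most $\delta c(j)^2$. By Chebyshev's inequality, the bin overflows with probability at most $\delta/(\epsilon/3-\delta)^2\le\epsilon/3$. The expected profit is thus at least $(1-\epsilon)\,\mathrm{LP}$, at the cost of two additional rounds.

Every monotone subadditive valuation is within a factor $O(\log N)$ of an XOS valuation [5]. After rounding the clause entries, Theorem 1.2 therefore gives an $O(\log N)$-approximation for subadditive bidders with integer values of polynomial length, in $O(\log M/\log\log M)$ rounds. We do not know whether a constant ratio is possible for these bidders in so few rounds. Our proof of Claim 2.2 uses the fact that a packing loses only the profit of the items that are unavailable, and subadditive valuations lack this property.
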